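# Half a Sigmoid per Point: Multi-Sigmoidal Units on Arbitrary Discrete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** One multi-sigmoidal unit can represent any binary function on $X^n$, where $X$ is a finite set of reals, but the construction may use almost one sigmoidal component per input point. It is proved here that about half as many always suffice, for every alphabet $X$ and on every subset of $X^n$. Any binary function on $N$ points of $X^n$ is represented with $N/2+O(N^{1-c})$ components. The exponent $c>0$ depends only on $|X|$, and the bound does not depend on $n$. The weights can be drawn without looking at the function. The constant $1/2$ is optimal on every domain with $n\ln N=o(N)$.

## 1. Introduction

A unit with a monotonic activation function can only split its inputs by a hyperplane. Drakopoulos [5] removed this limitation by joining several sigmoids into one activation function. He proved that a single such *multi-sigmoidal unit* represents any $f:X^n\to\{0,1\}$, for any finite $X\subset\mathbb R$. His weights sort the inputs lexicographically and may require $|X|^n-1$ sigmoidal components. He observed that other weights can require fewer, and posed the problem of minimizing their number.

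In this paper, the worst case of that minimum is determined asymptotically, both for $X^n$ and for arbitrary training sets within it. Fix $X$, and let $f$ be defined on any $N$ points of $X^n$ and equal to 1 on a fraction $\mu$ of them. It is shown that
$$2\mu(1-\mu)N+O(N^{1-c})$$
components suffice, uniformly in $n$. Almost all such functions need $2\mu(1-\mu)N-O(\sqrt{nN\ln N})$ components. The upper bound comes from a statement about any number of classes: sorting the points by a random weighted sum produces, on average, hardly more changes of label than shuffling them.

Multi-sigmoidal units are closely related to multi-threshold elements [6, 2]. The functions computed by those elements are counted in [11, 9, 1], and the lower bound below is an application of that counting method. The contribution here is the matching upper bound, which I have not found in the literature for general alphabets or domains.

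The closest work in method is on the local random energy model conjecture [3, 4]. It shows that random signed sums near a prescribed value have Poisson statistics and nearly uncorrelated sign vectors. The use of factorial moments, with linearly dependent tuples treated separately, is taken from there. An arbitrary domain need not have a limiting density, so the sums are compared here with a random thinning of themselves. Lemma 2 uses an induction on coordinates like that of Kane and Tao [7], and Lemma 3 is in the spirit of Odlyzko's theorem on spans of random sign vectors [10].

Section 2 contains the definitions, the main theorem, its version for networks, and the lower bound. Section 3 gives examples and discusses the error term.

## 2. Multi-Sigmoidal Units with Few Components

Let $S$ be a nondecreasing function whose range $R_S$ satisfies $(0,1)\subseteq R_S\subseteq[0,1]$. The indicator of a condition $\phi$ is written $[\phi]$. The first definition is that of [5].

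**Definition 1** *A multi-sigmoidal function with $r$ components has the form*
$$g(y)=\sum_{i=1}^r S(a_iy-c_i)\,[b_{i-1}<y\le b_i],$$
*where the $a_i$ are nonzero and alternate in sign, $-\infty=b_0<b_1<\dots<b_r=\infty$, and $b_i=(c_{i+1}-c_i)/(a_{i+1}-a_i)$ for $0<i<r$.*

**Definition 2** *Let $V\subset\mathbb R^n$ be finite. A weight vector $w$ represents $f:V\to\{0,1\}$ with $r$ components if, for every $\epsilon>0$, some $g$ as above satisfies $|f(z)-g(w\cdot z)|\le\epsilon$ on $V$. The least such $r$, over all $w$, is $\operatorname{size}(f)$.*

Call $w$ *injective* if the numbers $w\cdot z$, $z\in V$, are distinct. For such $w$ and any labelling $f$ of $V$, let $\operatorname{ch}(f,w)$ be the number of changes of label when $V$ is sorted by $w\cdot z$.

**Lemma 1** *An injective $w$ represents $f:V\to\{0,1\}$ with $\max(1,\operatorname{ch}(f,w))$ components, and $\epsilon=0$ is possible if $R_S=[0,1]$. Moreover, $\operatorname{size}(f)\ge\min_w\operatorname{ch}(f,w)$.*

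**Proof**
The first part is essentially the construction in [5]. Choose $t_1<\dots<t_r$, one inside each gap where the label changes. Put $a_i=a$ if the label rises there, $a_i=-a$ if it falls, and $c_i=a_it_i$. Then $b_i=(t_i+t_{i+1})/2$, and a large $a$ gives the required accuracy. For constant $f$, use one $t_1$ outside the range of the sums.

Conversely, $g=S\circ g_0$, where $g_0$ is continuous and has $r$ nonconstant affine pieces. If $\epsilon<1/2$, some level strictly separates the values of $g_0(w\cdot z)$ on the two classes. This remains true after a small perturbation that makes $w$ injective. As $g_0$ meets that level at most $r$ times, $\operatorname{ch}(f,w)\le r$. Q.E.D.

Any $N$ points can be distinguished by fewer than $N$ coordinates: keep adding a coordinate that separates two points not yet separated. The main theorem can now be stated.

**Theorem 1** *For every $q\ge2$ there are $c>0$ and $C_0\ge1$ with the following property. Let $X\subset\mathbb R$ have $q$ elements, and let $\Gamma$ be its diameter divided by its smallest gap. Let $n\ge1$, and let $V\subseteq X^n$ have $N\ge2$ points. Choose at most $N$ coordinates that distinguish these points. Give them independent weights with density $e^{-|y|}/2$, and give all other coordinates weight zero. Then every labelling $f$ of $V$, with class proportions $\mu_1,\mu_2,\dots$, satisfies*
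$$\mathbb E\operatorname{ch}(f,w)\le\Big(1-\sum_i\mu_i^2\Big)N+C_0\Gamma N^{1-c}.\tag{1}$$
*In particular, every $f:V\to\{0,1\}$ with mean $\mu$ has*
$$\operatorname{size}(f)\le2\mu(1-\mu)N+C_0\Gamma N^{1-c}.$$

The proof needs two lemmas, which show that subsets of $X^n$ have few approximate affine dependencies. An *antichain* in $\{1,\dots,q\}^3$ is a set in which no two distinct triples are comparable coordinatewise.

**Lemma 2** *There is $\theta=\theta(q)\in[3/5,2/3)$ with the following property. Let $P_1,\dots,P_n$ be antichains and let $B_1,B_2,B_3\subseteq\{1,\dots,q\}^n$. At most $(|B_1||B_2||B_3|)^\theta$ triples $(z_1,z_2,z_3)\in B_1\times B_2\times B_3$ satisfy $(z_{1l},z_{2l},z_{3l})\in P_l$ for all $l$.*

**Proof**
Use induction from the trivial case $n=0$, splitting each $B_i$ by its last coordinate. It then suffices to find $\theta$ such that
$$\Sigma(\theta)=\sum_{(a,b,d)\in P}\big(\pi_1(a)\pi_2(b)\pi_3(d)\big)^\theta\le1$$
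for every antichain $P$ and all probability vectors $\pi_1,\pi_2,\pi_3$.

Any two entries of a triple in $P$ determine the third. Hence the inequality of arithmetic and geometric means gives
$$\Sigma(2/3)\le\frac13\sum_{(a,b,d)\in P}\big(\pi_1(a)\pi_2(b)+\pi_2(b)\pi_3(d)+\pi_1(a)\pi_3(d)\big)\le1.$$
Suppose $\Sigma(2/3)=1$, and let $S_i$ be the support of $\pi_i$. Then every pair in $S_1\times S_2$ extends to a triple of $P$ with third entry in $S_3$. Along a chain of $|S_1|+|S_2|-1$ pairs these third entries are distinct, so $|S_3|\ge|S_1|+|S_2|-1$. Adding the three inequalities of this kind shows that the $\pi_i$ are point masses on one triple of $P$.

Near such point masses, let $t$ be the largest mass that any $\pi_i$ puts elsewhere. Every other triple of $P$ differs from the given one in at least two places. So, for all $\theta\in[3/5,2/3]$ and all small $t$,
$$\Sigma(\theta)\le1-\tfrac35t+q^2t^{6/5}\le1.$$
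Outside these open neighbourhoods, $\Sigma(2/3)<1$ on a compact set. There $\Sigma(\theta)\le1$ for all $\theta$ close enough to $2/3$. Since there are finitely many antichains, one $\theta$ serves for all. Q.E.D.

Call a tuple $(z_1,\dots,z_m)$ of distinct points *$\delta$-dependent* if $\|\sum a_iz_i\|_\infty\le\delta$ for some coefficients with $\sum a_i=0$ and $\max|a_i|=1$.

**Lemma 3** *Let $X\subset[0,1]$ have $q$ elements and smallest gap $\gamma$. Let $m\ge3$, $0<\delta\le\gamma^2/(200m^2)$, and $B\subseteq B'\subseteq X^n$. The number of $\delta$-dependent tuples in $B^{m-1}\times B'$ is at most*
$$(3m/\delta)^3\,q^{3m}\,|B'|\,|B|^{m-4+3\theta}.$$

**Proof**
Fix the positions of the three coefficients of largest absolute value, in at most $m^3$ ways. Relabel so that $1=|a_1|\ge|a_2|\ge|a_3|\ge\cdots$. The identity
$$\sum a_iz_i=a_1(z_1-z_2)+\sum_{i\ge3}a_i(z_i-z_2)$$
gives $\delta\ge\gamma-m|a_3|$. Round $a_1,a_2,a_3$ towards zero to multiples $a_i'$ of $\delta$. Then $|a_i'|\ge\gamma/(3m)$. Fix the rounded values, in at most $(3/\delta)^3$ ways.

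Next fix $z_4,\dots,z_m$, and let $L$ be their linear span. The vector $y=a_1'z_1+a_2'z_2+a_3'z_3$ is within $4\delta$ of $L$ in the maximum norm. In a matrix whose columns are a basis of $L$, choose a set $I$ of $\dim L$ rows with largest absolute determinant. By Cramer's rule, $\|v\|_\infty\le m\|v_I\|_\infty$ for $v\in L$. Fix the entries of $z_1,z_2,z_3$ in $I$, in at most $q^{3m}$ ways.

If two triples agree in all these choices, their difference $y-y'$ vanishes on $I$ and is within $8\delta$ of $L$. Therefore
$$\|y-y'\|_\infty\le8(m+1)\delta<\gamma^2/(3m).$$
Order the $i$th copy of $X$ by the value of $a_i'x$. In each coordinate the entries of these triples form an antichain, since distinct comparable entries would change $y$ by at least $\gamma^2/(3m)$. So Lemma 2 bounds the number of triples. Multiplying by the number of choices of the other points gives at most $|B'||B|^{m-4+3\theta}$, whichever position ranges over $B'$. Q.E.D.

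**Proof of Theorem 1**
The successor of each point in the sorted order will be compared with its successor after most points have been deleted at random. Steps 1–5 show that the two have nearly the same distribution. Step 6 bounds the changes of label for the second.

An affine change of $X$ and deletion of the unused coordinates allow us to assume that $X\subset[0,1]$, $\gamma=1/\Gamma$ and $n\le N$. The vector $w$ is almost surely injective. Put
$$\alpha=\frac{2-3\theta}{5(16+3\ln q)}\le\frac1{400},\qquad c=\frac{\alpha}{6600},\qquad A=N^\alpha,$$
$$k=\lfloor\ln A\rfloor,\qquad \ell=\frac{k}{300},\qquad \eta=N^{-1/4},\qquad \rho=A^{10}\eta<1,\qquad \tau=A^{-7}.$$
Implied constants in this proof depend only on $q$. By increasing $C_0$ we may assume that $N$ is large. We may also assume $\gamma\ge A^{-1/3}$, since otherwise the right side of (1) exceeds $N$.

*Step 1: most points lie in heavy cells.* Define
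$$\sigma(y)=\rho^{-1}\sum_{z\in V}e^{-|w\cdot z-y|/\rho},\qquad\text{so that}\quad\int\sigma=2N.$$
Independently of $w$, cut the line into cells of a common length $R\in[\eta,A\eta]$. A cell $J$, with point set $B=\{z\in V:w\cdot z\in J\}$, is *heavy* if $|B|\ge N^{1/5}$ and $\int_J\sigma\le A|B|$.

The expected number of points outside heavy cells is $O(N/A)$. Indeed, cells that violate the second condition hold at most $2N/A$ points. Each $w\cdot z$ has mean zero and variance at most $2N$, so on average at most $2N/A^2$ sums fall outside $[-A\sqrt N,A\sqrt N]$. The cells that meet this interval and violate the first condition hold $O(AN^{19/20})=O(N/A)$ points.

For a heavy cell, let $B'$ consist of the points whose sums are within $\rho$ of $J$. The function $\sigma$ varies by a factor at most $e$ on $J$, and each point of $B'$ contributes at least $e^{-2}/\rho$ to it there. Hence
$$\sigma(y)\le eA|B|/R\quad(y\in J),\qquad |B'|\le A^{12}|B|.\tag{2}$$

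*Step 2: two windows.* Fix $x\in V$ and write $\xi_z=\xi_z(w)=w\cdot(z-x)$. Define
$$K(y)=\frac{e^{-|y|/(A^2\eta)}}{(|y|+\eta)\ln A},\qquad D(w)=\frac{A^{11}}\eta+\sum_{z\ne x}K(\xi_z),\qquad s(w)=\frac{\ell}{D(w)}.$$
The quantity $D$ estimates the density of the sums near $w\cdot x$. Note that $\ln K$ is $(2/\eta)$-Lipschitz.

For $p\in\{1,\tau\}$, retain each point independently with probability $p$. Let $W_p$ be the set of retained $z$ with $0<\xi_z<s(w)/p$, ordered by $\xi_z$. For every $w$,
$$s(w)/p\le\ell A^{-4}\eta\le\eta.$$

Call $T\subseteq V\setminus\{x\}$ *free* if there is a linear map $u:\mathbb R^T\to\mathbb R^n$ with
$$u(t)\cdot(z-x)=t_z\quad(z\in T),\qquad\|u(t)\|_1\le A\|t\|_\infty.$$
Call $T$ *good* if it is free and $|T|\le k$. Singletons are good, and so are subsets of good sets. Let $\beta_T(w,d)$ be the indicator that either $|T|=k$, or $T\cup\{z\}$ is not free for some $z\in V\setminus(T\cup\{x\})$ with $|\xi_z(w)|\le d$.

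Let $T$ be good, with $|T|=j\ge1$. Every $w$ is uniquely $v+u(t)$, where $t=(\xi_z)_{z\in T}$ and $v$ is orthogonal to all $z-x$, $z\in T$. In these coordinates the law of $w$ is
$$e^{\|v\|_1-\|v+u(t)\|_1}\,d\nu(v)\,dt\tag{3}$$
for a finite measure $\nu$. The exponent in (3) is at most $A\|t\|_\infty$ in absolute value. So is $\xi_z(w)-\xi_z(v)$, for every $z\in V$.

It follows that $|\ln s(w)-\ln s(v)|\le2\ell A^{-3}$ whenever $\|t\|_\infty\le\ell A^{-4}\eta$. For fixed $v$, the set of $t$ that put all of $T$ in the window therefore lies between the two cubes
$$\big(0,\ e^{\pm2\ell A^{-3}}s(v)/p\big)^j.$$
The retention probability $p^j$ cancels the factor $p^{-j}$ in their volumes. Thus, for each $y\in T$ and both values of $p$,
$$\mathbb P(T\subseteq W_p,\ y\text{ is last in }T)=(1+O(A^{-2}))\,M(T)/j,\tag{4}$$
$$\mathbb E\big([T\subseteq W_p]\,\beta_T(w,\eta)\big)\le2M^*(T),\tag{5}$$
where
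$$M(T)=\int s(v)^j\,d\nu(v),\qquad M^*(T)=\int s(v)^j\beta_T(v,2\eta)\,d\nu(v).$$

*Step 3: averaging over scales.* Choose $\ln R$ uniformly in $[\ln\eta,\ln(A\eta)]$, and take a uniformly shifted grid of cells of length $R$. Let $B_x$ be the point set of the cell containing $w\cdot x$. We claim that
$$M(T)\le2(15\ell)^j\,\mathbb E\frac{[T\subseteq B_x]}{|B_x|^j},\qquad M^*(T)\le2(15\ell)^j\,\mathbb E\frac{[T\subseteq B_x]\,\beta_T(w,\rho)}{|B_x|^j}.\tag{6}$$

The relative position $\varphi\in[0,1)$ of $w\cdot x$ in its cell is uniform and independent of $(w,R)$. The event $T\subseteq B_x$ says that $t=R(\omega-\varphi\mathbf 1)$ for some $\omega\in[0,1)^j$. For these $t$ we have $A\|t\|_\infty\le A^2\eta$. So the density factor in (3) is at least $1/2$, and $\beta_T(w,\rho)\ge\beta_T(v,2\eta)$. Since $dt=R^jd\omega$, the second expectation in (6) is at least
$$\frac12\int\beta_T(v,2\eta)\ \mathbb E_{R,\varphi,\omega}\big((|B_x|/R)^{-j}\big)\,d\nu(v),\tag{7}$$
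with $\omega$ uniform. The same holds for the first expectation, with $\beta_T$ omitted.

Fix $v,\varphi,\omega$. A point $z$ belongs to $B_x$ exactly when $\xi_z(v)/R+d_z\in[0,1)$, where
$$d_z=\varphi+u(\omega-\varphi\mathbf 1)\cdot(z-x).$$
This number does not depend on $R$, and $|d_z|\le A+1$. Membership therefore forces $|\xi_z(v)|\le2A^2\eta$. The variable $1/R$ has density $1/(y\ln A)$ on $[1/(A\eta),1/\eta]$, so
$$\mathbb E_R\frac{[z\in B_x]}R\le\frac{[\,|\xi_z(v)|\le2A^2\eta\,]}{\max(|\xi_z(v)|,\eta)\ln A}\le2e^2K(\xi_z(v)).$$
Summing over $z$, with $x$ contributing at most $1/\eta$, gives $\mathbb E_R(|B_x|/R)\le15D(v)$. By Jensen's inequality, the inner expectation in (7) is at least $(15D(v))^{-j}$. This proves (6). In particular,
$$\sum_{T\text{ good},\ |T|=j}M(T)\le2(15\ell)^j/j!.\tag{8}$$

*Step 4: comparison of first points.* For each $x$, fix any set $Z_x\subseteq V$. Let $P_p(x)$ be the probability that $W_p$ is nonempty and its first point lies in $Z_x$. We claim that
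$$\sum_x|P_1(x)-P_\tau(x)|=O(NA^{-9/10}).\tag{9}$$

For a finite ordered set $W$, grouping subsets by their last point gives
$$[W\ne\emptyset,\ \operatorname{first}(W)\in Z_x]=\sum_{\emptyset\ne T\subseteq W}(-1)^{|T|-1}[\operatorname{last}(T)\in Z_x].$$
Restrict this sum to good $T$. By (4) and (8), the expectations of the restricted sums for $W_1$ and $W_\tau$ differ by $O(A^{-2}e^{15\ell})=O(1/A)$.

The restriction changes nothing if $W_p$ is good. Otherwise, the error is at most the number of good subsets of $W_p$, counting the empty set. Each of them lies in a maximal good subset $T$, which is nonempty and has $\beta_T(w,\eta)=1$. Such a $T$ has $2^{|T|}$ subsets. By (5) and (6), the expected error, summed over $x$, is at most
$$4\sum_{j=1}^k\frac{(30\ell)^j}{j!}\,\mathbb E\,Q_j,\qquad Q_j=j!\sum_x\ \sum_{\substack{T\subseteq B_x\text{ good}\\|T|=j}}\frac{\beta_T(w,\rho)}{|B_x|^j}.\tag{10}$$
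Each $x$ contributes at most 1 to $Q_j$. So the term $j=k$ is at most $4N(e/10)^k=O(N/A)$.

Now let $j<k$. Points outside heavy cells contribute $O(N/A)$ to $\mathbb E\,Q_j$. Suppose $x$ lies in a heavy cell with point set $B$, and $\beta_T(w,\rho)=1$. Then $T\cup\{z\}$ is not free for some $z\in B'$.

One of the vectors $y-x$, $y\in T\cup\{z\}$, must then be within $k/A$ of the span of the others in the maximum norm. Otherwise, the duality of $\ell^1$ and $\ell^\infty$ would give biorthogonal vectors $u_y$ with $\|u_y\|_1\le A/k$, and $u(t)=\sum t_yu_y$ would show freeness. Hence $(x,T,z)$, with $T$ in any order, is a $(k/A)$-dependent tuple in $B^{j+1}\times B'$.

Since $\gamma\ge A^{-1/3}$, Lemma 3 applies with $m=j+2\le k+1$ and $\delta=k/A$. Together with (2), it bounds the contribution of this cell to $Q_j$ by
$$O\big(A^{15+3\ln q}\,|B|^{3\theta-1}\big)=O(|B|/A).$$
The last estimate uses $|B|\ge N^{1/5}$ and the choice of $\alpha$. Thus $\mathbb E\,Q_j=O(N/A)$. As $e^{30\ell}\le A^{1/10}$, the sum (10) is $O(NA^{-9/10})$, and (9) follows.

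*Step 5: the thinned window is seldom empty.* We show that
$$\sum_x\mathbb P(W_\tau=\emptyset)=O(NA^{-1/6600}).\tag{11}$$
The integral $\kappa=\int K$ tends to 4 as $A\to\infty$, so $1\le\kappa\le5$. Fix $x$. For each of the $O(k)$ powers of two $h\in[\eta/(2N),\eta]$, put
$$H(y)=\frac{[0<y<h]}h-\frac{K(y)}\kappa,\qquad Y_h=\sum_{z\ne x}H(\xi_z),\qquad U_h=\frac{A^7}h+\sigma(w\cdot x).$$
Then $|H|\le1/h$, $\int H=0$ and $\int|H|\le2$. From $|y|K(y)\le e^{-|y|/(A^2\eta)}$ we also get
$$\int|H(y)|\big(e^{3A|y|/\rho}-1\big)\,dy=O(A^3\eta/\rho)=O(A^{-7}).\tag{12}$$

For a free $T$ of size 1 or 2, let $G_T$ be the density of $(\xi_z)_{z\in T}$ under the measure $U_h^{-2}d\mathbb P$. By (3) and the remark after it,
$$|\ln G_T(t)-\ln G_T(0)|\le3A\|t\|_\infty/\rho.$$
Integrate $G_T$ over $\|t\|_\infty\le\rho/A$, and note that at most $e\rho U_h$ points have $|\xi_z|\le\rho$. Summing over free sets gives
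$$\sum_{|T|=2}G_T(0)=O(A^2),\qquad\sum_{|T|=1}G_T(0)=O(A\,\mathbb E\,U_h^{-1})=O(hA^{-6}).$$

Expand $\mathbb E(Y_h^2/U_h^2)$ as a sum over pairs $z,z'$. For a free pair, $\int H=0$ allows $G_T(t)$ to be replaced by $G_T(t)-G_T(0)$. By (12), that pair contributes $O(A^{-7}G_T(0))$. So the free pairs contribute $O(A^{-5})$ in all.

For each $z$, at most $q$ points $z'$ equal $z$ or form a non-free pair with it. To see this, choose a coordinate $l$ with $z_l\ne x_l$, and consider
$$z'-x-\frac{z'_l-x_l}{z_l-x_l}(z-x).$$
If this vector has maximum norm at least $\gamma/2$, then the matrix with columns $z-x,z'-x$ has a $2\times2$ minor of absolute value at least $\gamma^2/2$. Inverting it shows that the pair is free, as $8/\gamma^2\le A$. Otherwise $z'$ is determined by $z'_l$.

The remaining pairs thus contribute at most $q\sum_z\mathbb E\big(H(\xi_z)^2/U_h^2\big)=O(A^{-6})$. By Markov's inequality, with probability $1-O(k/A)$,
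$$|Y_h|\le U_h/A^2\quad\text{for all }h.\tag{13}$$

Suppose that (13) holds and that $x$ lies in a heavy cell of a fixed grid with $R=\eta$. If $B$ is the point set of that cell, then
$$\sum_{z\ne x}K(\xi_z)\ge\frac{|B|}{6\eta\ln A}\ge\frac{A^{11}}\eta.$$
So this sum is at least $D/2$, and (2) gives $\sigma(w\cdot x)=O(AkD)$. Since $\eta/N\le s/\tau\le\eta$, we can choose $h\in(s/(2\tau),s/\tau]$. For this $h$ we have $A^7/h\le2D/\ell$, and hence $Y_h=O(kD/A)$.

The number of $z$ with $0<\xi_z<h$ is therefore at least $hD/11\ge\ell/(22\tau)$. The probability that none is retained is at most $e^{-\ell/22}=O(A^{-1/6600})$. With Step 1, this proves (11).

*Step 6: counting changes.* Take $Z_x=\{z:f(z)=f(x)\}$. If $W_1$ is nonempty, its first point is the successor of $x$. Hence, by (9),
$$\mathbb E\operatorname{ch}(f,w)\le\sum_x(1-P_1(x))\le\sum_x(1-P_\tau(x))+O(N^{1-c}).$$
By (11), it remains to bound the expected number of $x$ whose next retained point has a different label.

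Fix $w$, and list $V$ in order as $z_1,\dots,z_N$. Let $F_i$ be the unit vector indexed by the label of $z_i$, minus $(\mu_1,\mu_2,\dots)$. Then $\sum\|F_i\|_2^2=(1-\sum\mu_i^2)N$. The expected number in question is
$$\sum_{i<j}\tau(1-\tau)^{j-i-1}\frac{\|F_i-F_j\|_2^2}2\le\sum_i\|F_i\|_2^2-\frac\tau{1-\tau}\sum_{i<j}(1-\tau)^{j-i}F_i\cdot F_j.$$
The matrix $\big((1-\tau)^{|i-j|}\big)$ is positive semidefinite, being the covariance matrix of a stationary first-order autoregression. So the last sum is at least $-\frac12\sum\|F_i\|_2^2$, and the right side is at most $(1-\sum\mu_i^2)N+\tau N$. This proves (1). The bound on $\operatorname{size}(f)$ follows from Lemma 1. Q.E.D.

The distribution of $w$ does not depend on $f$. Applying (1) to each output bit and adding the expectations therefore strengthens the network theorem of [5].

**Theorem 2** *Under the assumptions of Theorem 1, every $f:V\to\{0,\dots,C-1\}^\lambda$, with outputs written in binary, is represented by $\lambda\lceil\log_2C\rceil$ multi-sigmoidal units and no hidden units. All the units share one weight vector, and their total number of components is at most*
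$$\lambda\lceil\log_2C\rceil\,\big(N/2+C_0\Gamma N^{1-c}\big).$$

Counting shows that the leading term of Theorem 1 cannot be lowered.

**Theorem 3** *Let $V\subset\mathbb R^n$ have $N\ge2$ points, and let $\mu N\in\{0,\dots,N\}$. All but a fraction $1/N$ of the functions $f:V\to\{0,1\}$ with mean $\mu$ satisfy*
$$\operatorname{size}(f)\ge2\mu(1-\mu)(N-1)-\sqrt{(4n+6)N\ln N}.$$

**Proof**
The hyperplanes $w\cdot z=w\cdot z'$ cut $\mathbb R^n$ into at most $\big(\binom N2+1\big)^n\le N^{2n}$ regions. So there are at most $N^{2n}$ sorted orders.

Draw independent labels with mean $\mu$. In a fixed order, the expected number of changes is $2\mu(1-\mu)(N-1)$, and one label affects the count by at most 2. By the bounded differences inequality [8], a deficit of at least $t$ has probability at most $e^{-t^2/(2N)}$. For $t^2=(4n+6)N\ln N$, the probability that some order has such a deficit is at most $N^{-3}$.

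The most likely number of ones is $\mu N$, so it has probability at least $1/(N+1)$. Conditioning on it leaves a failure probability of at most $(N+1)/N^3\le1/N$. Now apply Lemma 1. Q.E.D.

Consequently, for fixed $X$ and any domains $V\subseteq X^n$ with $n\ln N=o(N)$,
$$\max_f\operatorname{size}(f)=(1/2+o(1))N.$$
In the setting of [5], where $V=X^n$, the maximum is $q^n/2+O(q^{(1-c)n})$.

## 3. Examples and Discussion

Let $q$ be odd, and number the elements of $X$ from $0$ to $q-1$ in increasing order. Let $f$ be the parity of the sum of the numbers of the $n$ inputs. This is also the parity of the lexicographic rank of the input. The weights of [5] therefore need $q^n-1$ components, in whatever order the variables are listed. Theorem 1 gives $(1/2+o(1))q^n$, whatever the real values in $X$ are.

Suitable weights are easy to find. By Markov's inequality, a random $w$ has fewer than $\mathbb E\operatorname{ch}(f,w)+1$ changes with probability at least $1/N$. Each trial requires only computing and sorting the $N$ sums.

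The error term in (1) must be allowed to grow as a power of $N$, with an exponent that depends on $q$. Take $V=\{0,\dots,q-1\}^n$ with $q\ge4$ even, and label each point by its vector of residues modulo 2. Two points with the same label are never consecutive, because their midpoint is in $V$. Every injective $w$ thus has $N-1$ changes, while the leading term of (1) is $N-N/2^n$. It follows that (1) can hold only with $c\le1/\log_2q$.

The exponent obtained here is far smaller than this limit, and no claim is made that the error term is sharp on special domains such as the Boolean cube. The results also concern the worst and the typical function on a domain. They do not give an efficient way to find the best weights for an individual function.

## 4. Conclusion

Over any fixed finite alphabet, a single multi-sigmoidal unit fits any binary data with asymptotically half a component per point, whatever the number of inputs. Once there are many more than $n\ln n$ points, almost all labellings need that many. The best exponent in the error term remains to be determined.
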